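# Effective Dimension of Free Random Projection via Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Free random projection builds input maps for in-context reinforcement learning from words in Haar orthogonal matrices. Hayase, Collins and Inoue computed the limiting effective dimension of its averaged kernel and showed that it decreases with the word length. Their proof relies on asymptotic freeness, the multiplicativity of the $S$-transform, and the theory of $R$-diagonal elements. We give a short, self-contained proof that needs none of these. One integration by parts yields a quadratic recursion for traces, and one application of that recursion yields the formula. Monotonicity is then read off from an elementary integral. We also restore a normalizing factor that the original statement needs when the sample size and the dimension are not asymptotically equal.

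## 1 Introduction

Random projections allow one reinforcement learning agent to be trained on environments whose observations have different dimensions. *Free random projection* (FRP), introduced by Hayase, Collins and Inoue [1], draws these projections from the $n^\ell$ products of length $\ell$ in $n$ random orthogonal matrices. Their main theorem [1, Theorem 4.1] determines the high-dimensional limit of the effective dimension of the associated kernel. It also shows that this limit decreases with $\ell$ when the number of words is fixed.

The proof in [1] passes to the group algebra of the free group and imports five results. Two are the asymptotic freeness of Haar orthogonal matrices and the multiplicativity of the $S$-transform (see [2]). The other three come from Haagerup and Larsen [3]: the stability of $R$-diagonality under free sums, the singular value law of a power of an $R$-diagonal element, and the $S$-transform for a sum of free Haar unitaries. Nearly all of the work lies inside these results.

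We work directly with the matrices and make three contributions.

1. We derive a closed recursion for the limiting traces from the invariance of Haar measure (Lemma B.1). No Weingarten calculus or concentration inequality is needed.
2. We apply the recursion to one family of monomials. Only three kinds of terms survive, and they give a scalar equation for the effective dimension (Lemma B.2).
3. We deduce monotonicity by comparing two solutions of that equation, without differentiating in $\ell$ (Lemma B.3).

The resulting proof **uses no theorem of free probability or random matrix theory**. Beyond calculus and linear algebra, it needs only the method of moments on a compact interval and the identity theorem for analytic functions.

### 1.1 Related Work

**Integration by Parts for Haar Measure.** Pastur and Vasilchuk [4] used Haar invariance to derive functional equations for limiting spectra. The trace identities produced by this invariance are known as Schwinger–Dyson or loop equations, and they give a standard route to asymptotic freeness [5, Theorem 5.4.10]. Collins, Guionnet and Maurel-Segala [6] integrate by parts against products of traces and determine the limit by induction on the length. Cébron and Mingo [7, Proposition 4.1] give an orthogonal version of the loop equation. Lemma B.1 is an instance of this known method, arranged so that the recursion involves only the sum of the Haar matrices.

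**Powers and Products of Random Matrices.** For matrices with independent entries, the singular values of powers follow Fuss–Catalan laws, as proved by the moment method in [8]. The vanishing of unbalanced moments and the encoding of monomials by lattice paths are familiar from $R$-diagonal elements; see Kemp and Speicher [9]. Zavatone-Veth [10] uses the corresponding symmetry of a circular element to derive a functional equation for stationary covariance spectra. Dadoun and Oliveira Santos [11] study the moments of a sum of free Haar unitaries through paths in a directed tree. Collins, Delporte, Nagatsu and Toriumi [12] recently derived the multiplicativity of the $S$-transform from spherical integrals and concentration. Their factors are independent, whereas here the same factor is repeated. We know of no earlier proof of the theorem below other than that of [1].

## 2 Preliminaries

### 2.1 Free Random Projection

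Let $U_1,\dots,U_n$ be independent and Haar distributed on $\mathrm O(d)$. Let $\lambda$ be the representation of the free group on $a_1,\dots,a_n$ with $\lambda(a_i)=U_i$. FRP uses the matrices $\lambda(w)$, where $w$ runs over the set $\Lambda_n^\ell$ of words $a_{i_1}\cdots a_{i_\ell}$. There are $n_w=n^\ell$ such words. All matrices are real, and $A^*$ denotes the transpose of $A$.

### 2.2 Spectral Transforms

For a compactly supported probability measure $\mu$ on $[0,\infty)$, put

$$\psi_\mu(z)=\int\frac{zt}{1-zt}\,\mu(dt).$$

This function is analytic near $(-\infty,0]$. For $j\ge1$, its $j$th Taylor coefficient at $0$ is the $j$th moment of $\mu$. If $\mu\ne\delta_0$, it is an increasing bijection from $(-\infty,0)$ onto $(\mu(\{0\})-1,0)$. We write $\chi_\mu$ for the inverse and set $\mathscr S_\mu(z)=\frac{z+1}{z}\chi_\mu(z)$. The $S$-transform $\mathscr S_\mu$ serves only as notation for stating the theorem.

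## 3 Kernel Analysis of FRP

Let $X\in\mathbb R^{d\times p}$ have columns $X_1,\dots,X_p$ and be independent of $(U_1,\dots,U_n)$. Following [1], define the averaged kernel and its effective dimension by

$$K_{ij}=\frac1{n_w}\sum_{w,w'\in\Lambda_n^\ell}\langle\lambda(w)X_i,\lambda(w')X_j\rangle,\qquad d_{\rm eff}(\ell,\gamma)=\operatorname{Tr}\bigl[K(K+\gamma I_p)^{-1}\bigr].$$

**Theorem 3.1** (cf. [1, Theorem 4.1]). *Let $p/d\to c\in(0,\infty)$. Suppose that the empirical spectral distribution of $XX^*$ converges weakly, in probability, to a compactly supported probability measure $\nu$ with nonzero mean. Fix integers $n,\ell\ge1$. Then*

$$\chi(z)=\frac{z}{z+1}\left(\frac{z/n+1}{z+1}\right)^{\ell}\mathscr S_\nu(z)\tag{3.1}$$

*is a bijection from $(\nu(\{0\})-1,0)$ onto $(-\infty,0)$. With $\psi$ denoting its inverse, for every $\gamma>0$,*

$$\tau(\ell,\gamma):=\lim_{d\to\infty}\mathbb E\left[\frac{d_{\rm eff}(\ell,\gamma)}{p}\right]=-\frac1c\,\psi\Bigl(-\frac1\gamma\Bigr).\tag{3.2}$$

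*If $n_w\ge2$ is fixed and $n=n_w^{1/\ell}$, the right-hand side is strictly decreasing in $\ell$, whether or not $n$ is an integer.*

Appendix B contains the proof. Its main step shows that $y=\lim\mathbb E[d_{\rm eff}/d]$ satisfies

$$y=\int\frac{t}{t+\gamma\,\theta(y)}\,\nu(dt),\qquad\theta(y)=\left(\frac{1-y/n}{1-y}\right)^{\ell}.\tag{3.3}$$

Thus **FRP acts on the effective dimension by multiplying the regularization $\gamma$ by $\theta(y)$**.

**Normalization.** The formula in [1] is printed without the factor $1/c$. It agrees with (3.2) when $c=1$, which is the case used in the experiments of [1]. In general the factor is necessary, because $\nu$ describes a $d\times d$ matrix while $K$ is $p\times p$. For example, take $p=2d$ and $XX^*=I_d$. Then $d_{\rm eff}/p\le1/2$, whereas $-\psi(-1/\gamma)\to1$ as $\gamma\downarrow0$.

**Hypotheses.** The independence of $X$ is also assumed in [1, Lemma C.1]. Our convergence assumption holds whenever the empirical moments converge to those of $\nu$, almost surely or in probability. It requires no bound on $\|X\|$ and allows an atom of $\nu$ at zero. The condition $n_w\ge2$ excludes only the case of a single word, where $K=X^*X$ for every $\ell$.

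## 4 Discussion

The apparent difficulty in Theorem 3.1 is that the same matrices occur in all $\ell$ positions of a word. In [1], the theory of $R$-diagonal elements replaces these positions by free copies. Here it is enough to know that unbalanced monomials have vanishing limiting trace, which follows from the induction that proves convergence. A single identity, (B.3), then gives both the factor contributed by each position and the dependence on the data.

The monotonicity argument also repairs a small slip. In the formula for $\partial_\ell\mathcal F$ in the proof of [1, Lemma C.2], the second term in the bracket should have a minus sign. The derivative is still positive, but this requires an argument, which (B.5) supplies.

# Supplementary Materials

## A Notations

Fix $L>\max\operatorname{supp}\nu$. We use the following symbols.

| Symbol | Definition |
|---|---|
| $\operatorname{tr}$ | the normalized trace $d^{-1}\operatorname{Tr}$ |
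| $f(t)$ | $t/(t+\gamma)$ |
| $m_j$ | $\int t^j\,\nu(dt)$, with $m_0=1$ |
| $T$ | $n^{-1/2}(U_1+\dots+U_n)$ |
| $T^{*k}$ | $(T^*)^k$ |
| $H$ | $XX^*$ with every eigenvalue above $L$ replaced by $L$ |
| $C$ | $T^\ell HT^{*\ell}$ |

A *monomial* is a finite, possibly empty, string in the letters $T,T^*,H$. We use the same symbol for the corresponding matrix product. Its *degree* is the number of letters $T$ minus the number of letters $T^*$. A sum over $W=ATB$ runs over the occurrences of $T$ in $W$, where $A$ and $B$ are the strings before and after the marked occurrence. Sums over $W=AT^*B$ are defined likewise.

Since $\|T\|\le\sqrt n$ and $\|H\|\le L$, each fixed monomial has norm $O(1)$. All implied constants are deterministic and independent of $d$.

## B Proof of Theorem

We first replace $K$ by $C$. Expanding $T^\ell$ gives $K=(T^\ell X)^*(T^\ell X)$, which has the same nonzero eigenvalues as $C'=T^\ell XX^*T^{*\ell}$. Hence $d_{\rm eff}=\operatorname{Tr}f(C')$. The difference

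$$f(C')-f(C)=\gamma(C+\gamma)^{-1}(C'-C)(C'+\gamma)^{-1}$$

has norm at most $1$, because $0\le f\le1$. Its rank is at most the number of eigenvalues of $XX^*$ above $L$, which is $o(d)$ in probability. Therefore

$$\mathbb E[d_{\rm eff}/d]-\mathbb E[\operatorname{tr}f(C)]\to0.\tag{B.1}$$

Also, $\operatorname{tr}H^j\to m_j$ in probability, since $\min(t,L)^j$ is bounded and continuous on $[0,\infty)$.

**Lemma B.1.** *For every monomial $W$, the trace $\operatorname{tr}W$ converges in probability to a constant $\varphi(W)$, which is zero unless $\deg W=0$. Moreover,*

$$\varphi(WT)=\sum_{W=AT^*B}\varphi(A)\,\varphi(B)-\frac1n\sum_{W=ATB}\varphi(AT)\,\varphi(BT).\tag{B.2}$$

*Proof.* Put $V_i=\sqrt n\,U_i$, so that $T$ is the average of $V_1,\dots,V_n$. Fix $i$, write $V=V_i$, and set

$$Z=\operatorname{tr}(WV)+\frac1n\sum_{W=ATB}\operatorname{tr}(AV)\operatorname{tr}(BV)-\sum_{W=AT^*B}\operatorname{tr}A\,\operatorname{tr}B.$$

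We first show that $Z\to0$ in $L^2$. Let $E_{ab}=e_ae_b^*-e_be_a^*$, where $(e_a)$ is the standard basis of $\mathbb R^d$. Let $\partial_{ab}$ be the derivative at $s=0$ along $U_i\mapsto U_ie^{sE_{ab}}$. By the product rule,

$$\partial_{ab}(WV)=WVE_{ab}+\frac1n\sum_{W=ATB}AVE_{ab}BV-\frac1n\sum_{W=AT^*B}AE_{ab}V^*BV.$$

For any matrices $P,Q$ we have $\sum_{a,b}(PE_{ab}Q)_{ab}=\operatorname{Tr}P\operatorname{Tr}Q-\operatorname{Tr}(PQ^*)$. Since $\operatorname{tr}(V^*BV)=n\operatorname{tr}B$, it follows that

$$\frac1{d^2}\sum_{a,b}\partial_{ab}(WV)_{ab}=Z+O(1/d).$$

By independence and Haar invariance, $\partial_{ab}\bigl[Z\cdot(WV)_{ab}\bigr]$ has mean zero. Multiplying the last display by $Z=O(1)$ and taking expectations therefore gives

$$\mathbb E[Z^2]=-\frac1{d^2}\sum_{a,b}\mathbb E\bigl[(WV)_{ab}\,\partial_{ab}Z\bigr]+O(1/d).$$

Here $(WV)_{ab}=O(1)$. Also $\partial_{ab}Z=O(1/d)$ uniformly in $a,b$, because $|\operatorname{tr}(PE_{ab}Q)|\le2\|P\|\|Q\|/d$. Thus $\mathbb E[Z^2]=O(1/d)$.

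We now prove the lemma by induction on the length. For monomials of the form $WT$, we include in the induction the claim that $\operatorname{tr}(WV_i)\to\varphi(WT)$ in probability for every $i$.

Powers of $H$ have already been treated. A cyclic shift, preceded if necessary by a transposition, brings any other monomial to the form $WT$. These operations preserve the trace, the length and $|\deg|$.

All monomials on the right of (B.2) are shorter than $WT$. Since $Z\to0$, the induction hypothesis shows that $\operatorname{tr}(WV_i)$ converges in probability to the right-hand side of (B.2), for every $i$. Averaging over $i$ gives the same limit for $\operatorname{tr}(WT)$. Finally, the two degrees in each product of (B.2) add up to $\deg(WT)$. If this is nonzero, every product vanishes by induction. ∎

The functional $\varphi$ inherits invariance under cyclic shifts from the trace. We next solve the recursion for the moments of $C$.

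**Lemma B.2.** *The limit $y=\lim\mathbb E[d_{\rm eff}(\ell,\gamma)/d]$ exists, lies in $(0,1)$, and satisfies (3.3).*

*Proof.* Put $G=\sum_{r\ge0}z^rC^r$. Applying $\varphi$ term by term, define

$$u=z\varphi(GC),\qquad g_{j,k}=\varphi(H^jT^{*k}GT^k)\qquad(j\ge0,\ 0\le k\le\ell).$$

For $|z|\le(2n^\ell L)^{-1}$ these series converge absolutely, and $|g_{j,k}|\le2n^\ell L^j$. Note that $g_{0,0}=1+u$ and $zg_{1,\ell}=u$.

For $1\le k\le\ell$, apply (B.2) to $W=H^jT^{*k}C^rT^{k-1}$. Follow the degree of the prefix as $W$ is read from left to right. It first falls from $0$ to $-k$. Within each copy of $C$, it rises to $\ell-k\ge0$ and falls back to $-k$. At the end it rises to $-1$.

A nonzero term of (B.2) requires $\deg A=0$ in the first sum, or $\deg(AT)=0$ in the second. In either case, **the marked letter must move the degree between $0$ and $-1$**. The only such letters are the first $T^*$ of $W$, and one $T^*$ and one $T$ in each copy of $C$. With $s,t\ge0$ and $s+t=r-1$, they give the following terms.

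| Marked letter | First monomial | Second monomial |
|---|---|---|
| the first $T^*$ | $A=H^j$ | $B=T^{*(k-1)}C^rT^{k-1}$ |
| $T^*$ in copy $s+1$ | $A=H^jT^{*k}C^sT^\ell HT^{*(\ell-k)}$ | $B=T^{*(k-1)}C^tT^{k-1}$ |
| $T$ in copy $s+1$ | $AT=H^jT^{*k}C^sT^k$ | $BT=T^{\ell-k}HT^{*\ell}C^tT^k$ |

In the last row, $\varphi(BT)=\varphi(C^{t+1})$. Multiply by $z^r$ and sum over $r\ge0$. The last row contributes $-u\,g_{j,k}/n$, which we move to the left:

$$\Bigl(1+\frac un\Bigr)g_{j,k}=\Bigl[m_j+z\varphi\bigl(H^jT^{*k}GT^\ell HT^{*(\ell-k)}\bigr)\Bigr]\,g_{0,k-1}.\tag{B.3}$$

Set $\rho=(1+u)/(1+u/n)$, and use (B.3) in two cases.

- For $j=0$, the bracket equals $1+u$. Hence $g_{0,k}=\rho\,g_{0,k-1}$, and so $g_{0,\ell-1}=(1+u)\rho^{\ell-1}$.
- For $k=\ell$, the bracket equals $m_j+zg_{j+1,\ell}$. Hence $zg_{j,\ell}=z\rho^\ell\,(m_j+zg_{j+1,\ell})$.

Iterate the second relation, starting from $u=zg_{1,\ell}$. The remainder after $J$ steps is $O(|Lz\rho^\ell|^J)$, so for small $|z|$,

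$$u=\sum_{j\ge1}m_j(z\rho^\ell)^j=\psi_\nu\left(z\Bigl(\frac{1+u}{1+u/n}\Bigr)^{\ell}\right).\tag{B.4}$$

It remains to evaluate this at $z=-1/\gamma$. The mean spectral distribution of $C$ is supported in $[0,n^\ell L]$. Its moments converge to $\varphi(C^r)$ by Lemma B.1 and bounded convergence. It therefore converges weakly to a probability measure $\mu$, and $u=\psi_\mu$ near $0$.

For $z<0$ we have $\psi_\mu(z)\in(-1,0]$, so with $u=\psi_\mu(z)$ the argument of $\psi_\nu$ in (B.4) is negative. The two ends of (B.4) are thus real-analytic on $(-\infty,0)$, and they agree there by the identity theorem. By (B.1),

$$\mathbb E[d_{\rm eff}/d]\to\int f\,d\mu=-\psi_\mu(-1/\gamma)=:y\in[0,1).$$

At $z=-1/\gamma$, equation (B.4) becomes (3.3). Since $\nu\ne\delta_0$, that equation forces $y>0$. ∎

The last lemma compares word lengths at a fixed number of words.

**Lemma B.3.** *Fix $n_w\ge2$ and $\gamma>0$. Let $y_\ell\in(0,1)$ solve (3.3) with $n=n_w^{1/\ell}$. Then $y_{\ell'}<y_\ell$ whenever $\ell'>\ell$.*

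*Proof.* Write $\theta_\ell$ for $\theta$ with $n=n_w^{1/\ell}$. For $0<y<1$,

$$\log\theta_\ell(y)=\Bigl[\ell\log\bigl(1-ye^{-s/\ell}\bigr)\Bigr]_{s=0}^{s=\log n_w}=\int_0^{\log n_w}\frac{y}{e^{s/\ell}-y}\,ds.\tag{B.5}$$

For $s>0$ the integrand is strictly increasing in both $y$ and $\ell$. If $y_{\ell'}\ge y_\ell$, then $\theta_{\ell'}(y_{\ell'})>\theta_\ell(y_\ell)$. Since $\nu\ne\delta_0$, equation (3.3) then gives $y_{\ell'}<y_\ell$, a contradiction. ∎

*Proof of Theorem 3.1.* By the definition of $\mathscr S_\nu$, formula (3.1) says that

$$\chi(-y)=\theta(y)\,\chi_\nu(-y),\qquad 0<y<1-\nu(\{0\}).$$

On this interval, $-\chi_\nu(-y)$ increases strictly and continuously from $0$ to $\infty$. For any real $n\ge1$, the function $\theta$ is continuous and nondecreasing on $[0,1)$, with $\theta(0)=1$. Hence $\chi$ is a bijection onto $(-\infty,0)$.

Equation (3.3) reads $-y=\psi_\nu\bigl(-1/(\gamma\theta(y))\bigr)$. Applying $\chi_\nu$ shows that it is equivalent to $\chi(-y)=-1/\gamma$, that is, to $y=-\psi(-1/\gamma)$. Lemma B.2 and $d/p\to1/c$ now give (3.2), and Lemma B.3 gives the strict monotonicity. ∎
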